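\documentclass[reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\mathbb S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N_s}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The recoverable functionals of the source in a fractional heat equation of order $s>1/2$ on an interval}
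\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation for the fractional Laplacian of order $s\in(1/2,1)$ on $(-1,1)$, with zero exterior condition and source $f(x)\sigma(t)$, where $\sigma$ is a known Lipschitz function with $\sigma(0)\ne0$. The state and its time derivative are measured on a finite union $\omega$ of intervals with disjoint closures inside $(-1,1)$. Null controllability is known to yield reconstruction formulas for the Fourier coefficients of $f$. We determine all weights $\psi\in L^2$ for which $(f,\psi)$ is a bounded linear functional of the data, and the norm of this functional up to constants. Equivalently, we describe exactly the reachable space of the equation with $L^2$ controls in $\omega$. Outside $\omega$ the weights are holomorphic in rhombi of half-angle $\pi/(4s)$. The boundary, where nothing is measured, acts as an additional sensor and imposes two nonlocal moment conditions. As consequences, the optimal noise amplification for the $n$-th Fourier coefficient is $\exp\big(\frac{\pi\ell_*}{4}\tan(\frac{\pi}{4s})\,n+o(n)\big)$, where $\ell_*$ is the length of the longest unobserved interval, and for sources in a compact subinterval of an unobserved interval the singular values decay at a rate given by a conformal modulus.
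\end{abstract}

\section{Introduction}
\subsection{The inverse problem}
Recovering a source from partial measurements of a diffusion is severely ill-posed. Some features of the source can nevertheless be computed with an error proportional to the noise. This article identifies all such linear features for the equation
\begin{equation}\label{heat}
\begin{cases}
\partial_tu+(-\partial_x^2)^su=f(x)\sigma(t)&\text{in }\Omega\times(0,T),\\
u=0&\text{in }(\R\setminus\Omega)\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\Omega=(-1,1)$, $T>0$, and $f\in L^2(\Omega)$ is unknown. The following assumptions are in force throughout.
\begin{itemize}
\item[(H)] The order satisfies $1/2<s<1$. The factor $\sigma\in W^{1,\infty}(0,T)$ satisfies $\sigma(0)\neq0$. The set $\omega$ is a nonempty finite union of open intervals whose closures are disjoint and contained in $\Omega$.
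\end{itemize}
The measurement is $\cM f=u|_{\omega\times(0,T)}$, an element of $Y=H^1(0,T;L^2(\omega))$.

Garc\'ia, Vidal and Zamorano \cite{GVZ} expressed the coefficients $(f,\varphi_n)$ in the eigenbasis of the fractional Laplacian through pairings of $\cM f$ with kernels built from null controls. Their computations capture some of these coefficients poorly, and they ask for better ways to recover the high modes. This raises two questions. Which quantities admit such a formula at all? How stable can the best formula be?

\begin{definition}
A weight $\psi\in L^2(\Omega)$ is \emph{recoverable} if there is $\theta\in Y$ with
\[
(f,\psi)_{L^2(\Omega)}=\langle\cM f,\theta\rangle_Y\qquad\text{for all }f\in L^2(\Omega).
\]
Its \emph{cost} $\cK(\psi)$ is the least norm of such a $\theta$. Equivalently, $\cK(\psi)$ is the best constant in $|(f,\psi)|\le\cK(\psi)\|\cM f\|_Y$.
\end{definition}

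We call the components of $\Omega\setminus\overline\omega$ \emph{gaps}. Under (H), we prove the following.
\begin{enumerate}
\item The recoverable weights form an explicit Hilbert space, whose norm is equivalent to the cost (Theorem \ref{main}). On each gap they extend holomorphically to the rhombus with that gap as a diagonal and half-angle $\pi/(4s)$.

\item The unobserved boundary plays a different role than for the classical heat equation. There, a Dirichlet endpoint is a mirror, which doubles the adjacent gap. Here it is a vertex of the rhombus, like an endpoint of $\omega$. In addition, each endpoint imposes one nonlocal condition. In particular, no nonzero nonnegative weight supported in $\omega$ is recoverable (Corollary \ref{cor}).

\item The cost of the $n$-th Fourier coefficient has the exact exponential rate $\frac{\pi\ell_*}4\tan\frac\pi{4s}$, where $\ell_*$ is the length of the longest gap (Theorem \ref{cost}). No choice of controls can improve this rate.

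\item For sources supported in a compact subinterval of a gap, the exponential decay rate of the singular values of $\cM$ is given by a conformal modulus (Theorem \ref{sing}).
\end{enumerate}

\subsection{State of the art}
Reconstruction by controls and Volterra equations goes back to Yamamoto \cite{Yam} for waves. It was adapted to the heat equation in \cite{GOT} and to \eqref{heat} in \cite{GVZ}. The last work uses the null controllability theorem of Biccari and Hern\'andez-Santamar\'ia \cite{BH}. Logarithmic stability for a related fractional problem is studied in \cite{YL}.

By duality, the recoverable weights are the states reachable with controls in $\omega$. For the classical heat equation with boundary control, the study of reachable states began with Fattorini and Russell \cite{FR} and advanced in \cite{MRR,DE,HKT}. The reachable space was identified as a sum of two Bergman spaces on sectors in \cite{Ors,KNT}, and as the Bergman space of a square by Hartmann and Orsoni \cite{HO}. Distributed controls are treated in \cite{CR}, and higher dimensions in \cite{SW,ET}. For fractional equations, the threshold $s=1/2$ is studied in \cite{MZ,Koe}, and the null-controllable data of the half-heat equation on the circle in \cite{HK}. We know of no earlier description of the reachable space for the operator in \eqref{heat} with interior controls.

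From \cite{Ors,KNT,HO} we borrow the idea of splitting a state into pieces attached to the vertices, by a $\bar\partial$ argument. The analysis at the boundary rests on the spectral theory of the half-line due to Kwa\'snicki \cite{K11} and Kuznetsov and Kwa\'snicki \cite{KK}. The last step is a form of the classical compactness--uniqueness method; see \cite{Oli} for recent uses in parabolic control. The main new ingredient is the term of the half-line heat kernel isolated in Lemma \ref{kernel}. Through it, an interior control drives a distant endpoint by means of a single moment.

\subsection{Outline of the article}
Section \ref{s2} introduces the spaces and the tools, and Section \ref{s3} states the results. Sections \ref{s4} and \ref{s5} solve the model control problems at an endpoint of $\omega$ and at an endpoint of $\Omega$. Section \ref{s6} proves the theorems, and Section \ref{s7} concludes.

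\section{Preliminary results}\label{s2}
Functions are complex valued, and $\simeq$ denotes a two-sided bound. Constants may depend on $s,\omega,T,\sigma$.

\subsection{Functional setting}
For open $U\subset\R$, let $H_0^s(U)$ be the space of functions in $H^s(\R)$ that vanish outside $U$. Since $s>1/2$, we have $L^1(\R)\subset H^{-s}(\R)$, and a continuous function that is piecewise $H^s$ is in $H^s$. For open convex $U\subset\C$, let $\cO^r(U)$ be the space of holomorphic functions in the planar Sobolev space $H^r(U)$. Put
\[
\alpha=\frac\pi{4s},\qquad\Sigma_\beta=\{z\ne0:|\arg z|<\beta\},\qquad\Sigma=\Sigma_\alpha,\qquad\St=\{|\Im\zeta|<\alpha\}.
\]
To a gap $I=(a,b)$ we attach the rhombus $D_I=(a+\Sigma)\cap(b-\Sigma)$.

Two gaps touch $\partial\Omega$. We call them boundary gaps, and the others interior gaps. When working at a boundary gap, \emph{we use the distance to its boundary point as coordinate}. Then $I=(0,\ell)$ and $\Omega=(0,2)$, and we set $\Delta_I=(\ell-\Sigma)\cap\{\Re z>-1\}$. This triangle contains $D_I$ and a neighbourhood of $0$.

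\begin{definition}\label{defX}
For an interior gap, $X(I)=\cO^{s+1/2}(D_I)$. For a boundary gap, $X(I)$ consists of the functions on $D_I$ of the form
\begin{equation}\label{form}
\psi(z)=c_0z^s+c_1z^{s+1}+z^{3s}\phi(\log z)+z^3\rho(z),\qquad\phi'\in\cO^{3s}(\St),\quad\rho\in\cO^{s+1/2}(\Delta_I).
\end{equation}
The squared norm is the infimum of $|c_0|^2+|c_1|^2+|\phi(0)|^2+\|\phi'\|^2+\|\rho\|^2$ over all representations.

The space $X$ consists of the continuous functions on $\overline\Omega$ that belong to $H^s(\omega)$ and whose restriction to each gap $I$ extends to an element of $X(I)$. It carries the norm of $\mathbf X=H^s(\omega)\times\prod_IX(I)$.
\end{definition}

By Sobolev embedding, $\phi'$ and $\rho$ are bounded. Together with the trace theorem, this shows that each $X(I)$ is a Hilbert space embedded in $H^\infty(D_I)$ and in $H^s(I)$. Thus $X$ is closed in $\mathbf X$ and, after extension by zero, embeds in $H_0^s(\Omega)$. At a boundary gap,
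\begin{equation}\label{c0}
|\psi(z)-c_0z^s|\le C|z|^{s+1}\|\psi\|_{X(I)},\qquad z\in D_I.
\end{equation}
In the coordinate attached to the endpoint $\pm1$, we can therefore define a bounded functional on $X$ by
\[
\Lambda_\pm\psi=\int_0^\infty\big(\psi(x)-c_0x^s\big)x^{-1-2s}\,dx .
\]
In the original variable, this is the Hadamard finite part of $\int_{-1}^1\psi(x)(1\mp x)^{-1-2s}dx$. We set
\[
X_0=\{\psi\in X:\ \Lambda_+\psi=\Lambda_-\psi=0\}.
\]
We also fix $\chi_\pm\in C_c^\infty(\omega)$ with $\Lambda_\pm\chi_\pm=1$ and $\Lambda_\mp\chi_\pm=0$.

For $a\in\R$ and $m\ge0$, let $\cH^{a,m}$ be the space of functions $\int_\R z^{a+i\eta}k(\eta)\,d\eta$ on $\Sigma$ with finite norm $\|(1+|\eta|)^me^{\alpha|\eta|}k\|_{L^2}$. We use three standard facts, each with equivalence of norms.
\begin{itemize}
\item[(M1)] $\psi\in\cH^{a,0}$ if and only if $\psi$ is holomorphic in $\Sigma$ and $\sup_{|\beta|<\alpha}\int_0^\infty|r^{-a}\psi(re^{i\beta})|^2\frac{dr}r<\infty$.
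\item[(M2)] $\psi\in\cH^{a,m}$ if and only if $e^{-a\zeta}\psi(e^\zeta)\in\cO^{m+1/2}(\St)$.
\item[(M3)] $K(\mu^{2s})\in\cH^{-s,0}$ if and only if $K$ is the Laplace transform $\mathcal Lk$ of some $k\in L^2(0,\infty)$.
\end{itemize}
The first is the Paley--Wiener theorem for a strip. The second follows from Plancherel's theorem on horizontal lines and interpolation. The third holds because $\mathcal L$ acts on Mellin transforms by a reflection and the factor $\Gamma(\frac12+i\eta)$, whose modulus is $\simeq e^{-\pi|\eta|/2}$.

\subsection{Fractional Laplacian}
Let $L=(-\partial_x^2)^s$ be the Fourier multiplier $|\xi|^{2s}$, that is,
\[
Lv(x)=C_s\,\mathrm{P.V.}\int_\R\frac{v(x)-v(y)}{|x-y|^{1+2s}}\,dy .
\]
Let $A$ and $A_+$ be its self-adjoint realizations with form domains $H_0^s(\Omega)$ and $H_0^s(0,\infty)$. Denote by $\lambda_n$ and $\varphi_n$ the eigenvalues and normalized eigenfunctions of $A$. By \cite[Theorem 1 and Proposition 1]{K12},
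\begin{equation}\label{weyl}
\lambda_n^{1/(2s)}/n\to\pi/2,\qquad\liminf_{n\to\infty}\|\varphi_n\|_{L^2(-1/2,1/2)}>0 .
\end{equation}
For $v\in D(A)$, set $\cN v(y)=-C_s\int_\Omega v(x)|x-y|^{-1-2s}dx$ outside $\overline\Omega$, and $\cN v=0$ in $\Omega$. We extend $Av$ by zero and write $d(x)=1-|x|$.

\begin{lemma}\label{ext}
For $v\in D(A)$ and $0<\delta\le1$,
\[
|v|\le C\|Av\|_{L^2}\,d^s,\qquad\|\cN v\|_{L^1}\le C\big(\delta^{1-s}\|Av\|_{L^2}+\delta^{-2s}\|v\|_{L^2}\big),
\]
and $Lv=Av+\cN v$ on $\R$.
\end{lemma}
\begin{proof}
The Green function of $\Omega$ is a multiple of $|x-y|^{2s-1}\int_0^rt^{s-1}(1+t)^{-1/2}dt$, where $r=(1-x^2)(1-y^2)/|x-y|^2$; see \cite{BGR}. It is therefore at most
\[
C\min\big\{(d(x)d(y))^{s-1/2},\ (d(x)d(y))^s/|x-y|\big\}\le Cd(x)^sd(y)^{s-1}.
\]
Here the first entry is used when $d(y)\le2d(x)$, and the second otherwise. As $d^{s-1}\in L^2$, the first estimate follows. For the second, use $\|\cN v\|_{L^1}\le C\int|v|d^{-2s}$ and split the integral at $d=\delta$.

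The identity is clear away from $\pm1$. If $\chi_\delta$ is a test function multiplied by a cutoff of width $\delta$ at an endpoint, the first estimate gives $\int vL\chi_\delta=O(\delta^{1-s})$. So there is no contribution from $\pm1$.
\end{proof}

\begin{lemma}\label{trace}
If $\psi\in X$, then $L\psi(x)\to-C_s\Lambda_\pm\psi$ as $x\to\pm1$ in $\Omega$.
\end{lemma}
\begin{proof}
In the boundary coordinate put $\psi_1=\psi-c_0x_+^s$. Since $Lx_+^s=0$ on $(0,\infty)$, we have $L\psi=L\psi_1$ on $I$. By \eqref{c0} and Cauchy's estimates, $\psi_1=O(x^{s+1})$ and $\psi_1''=O(x^{s-1})$. Hence
\[
L\psi_1(x)=O(x^{1-s})-C_s\int_{|y-x|>x/2}\psi_1(y)|x-y|^{-1-2s}dy .
\]
In this integral $|x-y|\ge y/3$, and dominated convergence applies.
\end{proof}

We next recall the spectral theory of $A_+$.

\begin{theorem}[{\cite{K11}; \cite[Section 3]{K12}; \cite[Theorems 1--3]{KK}}]\label{half}
Let $\vartheta=(1-s)\pi/4$ and $F(x)=\sin(x+\vartheta)-G(x)$, where $G=\mathcal L\gamma$ and
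\[
\gamma(r)=\frac{\sqrt s\,\sin\pi s}{\pi}\,\frac{r^{2s}}{1+r^{4s}-2r^{2s}\cos\pi s}\exp\Big(\frac1\pi\int_0^\infty\frac r{r^2+y^2}\log\frac{1-y^{2s}}{1-y^2}\,dy\Big).
\]
Put $\Pi b(x)=\int_0^\infty b(\mu)F(\mu x)\,d\mu$. Then $\sqrt{2/\pi}\,\Pi$ is a unitary involution of $L^2(0,\infty)$ that turns $A_+$ into multiplication by $\mu^{2s}$. The kernel of $e^{-tA_+}$ is
\[
p_t^+(x,y)=\frac2\pi\int_0^\infty e^{-t\mu^{2s}}F(\mu x)F(\mu y)\,d\mu .
\]
Moreover $F(x)=O(x^s)$ at $0$, and for $0<\Re w<s$,
\[
M(w):=\int_0^\infty x^{-w-1}F(x)\,dx=\frac{\Gamma(-w)S_2(-w)}{2S_2(s-w)},
\]
where $S_2$ is the double sine function with periods $1$ and $2s$.
\end{theorem}

The zeros of $S_2$ are $-j-2sk$ with integers $j,k\ge0$, and its poles are $j+2sk$ with $j,k\ge1$, counted with multiplicity. As $|\eta|\to\infty$, one has $|S_2(a+i\eta)|\simeq\exp\big(\frac{\pi|\eta|}{2s}(s+\frac12-a)\big)$, locally uniformly in $a\in\R$. See \cite[(10) and Appendix A]{KK}. From now on,
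\[
\cS=\{s,\ s+1,\ 3s\},\qquad q=\frac{5s+1}2,\qquad\text{so that}\quad3s<q<\min\{2s+1,\,4s\},\quad q<s+2<3 .
\]
The poles of $\Gamma(-w)$ cancel against zeros of $S_2(-w)$. Hence, in $0<\Re w\le q$, the function $M$ has simple poles at the points of $\cS$, no other pole, and no zero except $2s$. Stirling's formula gives, locally uniformly in $a$,
\begin{equation}\label{Msize}
|M(a+i\eta)|\simeq|\eta|^{-a-1/2}\qquad(|\eta|\to\infty).
\end{equation}

\begin{lemma}
The function $G$ is bounded and holomorphic in $\Re z>0$. There are constants $c_G>0$ and $f_p$ such that, in each sector $\Sigma_\beta$ with $\beta<\pi/2$,
\begin{align}
|G(z)-c_Gz^{-1-2s}|&\le C|z|^{-2-2s},\label{Gexp}\\
\Big|F(z)-\sum_{p\in\cS}f_pz^p\Big|&\le C|z|^qe^{|\Im z|}.\label{Fexp}
\end{align}
\end{lemma}
\begin{proof}
Since $2s>1$, the exponent in $\gamma$ lies between $-Cr$ and $0$. So $\gamma\in L^1$ and $|\gamma(r)-cr^{2s}|\le Cr^{2s+1}$ with $c>0$. This proves the claims about $G$, and also \eqref{Fexp} for $|z|\ge1$.

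Apply Mellin inversion on a line $\Re w\in(1/2,s)$, and move the line to the right using \eqref{Msize}. For any $N$ we obtain
\[
F(x)=\sum_{p\in\cS}f_px^p+Q_N(x)+R_N(x),\qquad R_N(x)=O(x^N)\quad\text{on }(0,1],
\]
where $Q_N$ is a finite combination of terms $x^p\log^kx$ with $p>q$. The remainder $R_N$ is bounded and holomorphic in the right half of the unit disc. The Phragm\'en--Lindel\"of principle in each quarter disc gives $|R_N(z)|\le C|z|^{N(1-2|\arg z|/\pi)}$. Taking $N$ large proves \eqref{Fexp}.
\end{proof}

\subsection{Nonlocal heat equation}
We use null controllability in its dual form.

\begin{theorem}[\cite{BH}]\label{null}
Let $1/2<s<1$. For every $\tau>0$ there is $C$ such that
\[
\|e^{-\tau A}f\|_{L^2(\Omega)}\le C\|e^{-tA}f\|_{L^2(\omega\times(0,\tau))}\qquad\text{for all }f\in L^2(\Omega).
\]
\end{theorem}

Define the input maps of the interval, the line and the half-line by
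\[
\Phi h=\int_0^1e^{-tA}h(t)\,dt,\qquad\Phi_0g=\int_0^1e^{-tL}g(t)\,dt,\qquad\Phi_+g=\int_0^1e^{-tA_+}g(t)\,dt .
\]
Here $h$ belongs to $\mathcal U=L^2(0,1;L^2(\omega))$, and sources inserted in $\Phi_+$ are first restricted to $(0,\infty)$. The \emph{reachable space} is $\cR=\Phi(\mathcal U)\subset H_0^s(\Omega)$.

The function $U(t)=\int_t^1e^{-(\tau-t)A}h(\tau)d\tau$ lies in $L^2(0,1;D(A))\cap H^1(0,1;L^2)$. By Lemma \ref{ext}, it solves $-\partial_tU+LU=h+\cN U$ on the whole line. Uniqueness of variational solutions gives
\begin{equation}\label{duh}
\Phi h=\Phi_0(h+\cN U)=\Phi_+(h+\cN U),
\end{equation}
the last expression being written in either boundary coordinate. By Lemma \ref{ext} and the Aubin--Lions lemma,
\begin{equation}\label{cpt}
h\mapsto\cN U\quad\text{is compact from }\mathcal U\text{ to }L^2(0,1;L^1(\R\setminus\Omega)).
\end{equation}
In the same way, for $\psi\in H_0^s(\Omega)$ and $0<t\le1$,
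\begin{equation}\label{duh2}
e^{-tA}\psi=e^{-tL}\psi+\Phi_0g_t=e^{-tA_+}\psi+\Phi_+g_t ,
\end{equation}
where $g_t(\tau)=1_{\{\tau<t\}}\cN e^{-(t-\tau)A}\psi$ is bounded in $L^2(0,1;L^1(\R\setminus\Omega))$ uniformly in $t$.

\subsection{Volterra integral equations}
The following reduction is the one underlying \cite{Yam,GOT,GVZ}.

\begin{lemma}\label{dual}
One has $\|\cM f\|_Y\simeq\|\Phi^*f\|_{\mathcal U}$. The set of recoverable weights is $\cR$, and $\cK(\psi)\simeq\min\{\|h\|:\Phi h=\psi\}$. Moreover, $e^{-tA}L^2(\Omega)\subset\cR$ for every $t>0$.
\end{lemma}
\begin{proof}
Let $w(t)=e^{-tA}f$. Then $u(0)=0$ and $u_t(t)=\sigma(0)w(t)+\int_0^t\sigma'(t-\tau)w(\tau)d\tau$. This Volterra operator is invertible because $\sigma(0)\neq0$. So $\|\cM f\|_Y\simeq\|w\|_{L^2(\omega\times(0,T))}$. By Theorem \ref{null}, the last norms are equivalent for all $T$, and for $T=1$ we get $\|\Phi^*f\|$. Finally, $\psi=\Phi h$ with $\|h\|\le C$ if and only if $|(f,\psi)|\le C\|\Phi^*f\|$ for all $f$. This and Theorem \ref{null} give the remaining claims.
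\end{proof}

The same argument shows that $\cR$ does not depend on the time horizon, which we have normalized to $1$.

\section{Main results}\label{s3}

\begin{theorem}\label{main}
Assume {\rm(H)}. A weight $\psi\in L^2(\Omega)$ is recoverable if and only if
\[
\psi\in X\qquad\text{and}\qquad\Lambda_+\psi=\Lambda_-\psi=0 .
\]
Equivalently, $\cR=X_0$. Moreover, for $\psi\in X_0$ and $f\in L^2(\Omega)$,
\begin{equation}\label{two}
\cK(\psi)\simeq\|\psi\|_X,\qquad\|\cM f\|_Y\simeq\sup\big\{|(f,\psi)|:\ \psi\in X_0,\ \|\psi\|_X\le1\big\}.
\end{equation}
\end{theorem}

By Lemma \ref{trace}, the two conditions say that $(-\partial_x^2)^s\psi$ tends to $0$ at $\pm1$. They constrain even the weights that vanish near the boundary. Indeed, the following is immediate.

\begin{corollary}\label{cor}
Assume {\rm(H)}, and let $\psi\in L^2(\Omega)$ vanish outside $\omega$. Then $\psi$ is recoverable if and only if $\psi\in H_0^s(\omega)$ and
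\[
\int_\omega\frac{\psi(x)}{(1-x)^{1+2s}}\,dx=\int_\omega\frac{\psi(x)}{(1+x)^{1+2s}}\,dx=0 .
\]
In particular, if $\psi\ge0$ is recoverable, then $\psi=0$.
\end{corollary}

For $s=1$, by contrast, every $\psi\in C_c^\infty(\omega)$ is reached along the trajectory $t\psi$.

\begin{theorem}\label{cost}
Assume {\rm(H)}, and let $\ell_*$ be the length of the longest gap. Then
\[
\lim_{n\to\infty}\frac1n\log\cK(\varphi_n)=\frac{\pi\ell_*}4\tan\frac\pi{4s}.
\]
\end{theorem}

\begin{theorem}\label{sing}
Assume {\rm(H)}. Let $E$ be a compact interval of positive length contained in a gap $I$. Let $R>1$ be such that $D_I\setminus E$ is conformally equivalent to $\{1<|z|<R\}$. Then the singular values $\mathsf s_k$ of $\cM:L^2(E)\to Y$ satisfy $\lim_{k\to\infty}\mathsf s_k^{1/k}=1/R$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The experiments in \cite{GVZ} use $s=3/4$ and $\omega=(-3/4,3/4)$. The rate in Theorem \ref{cost} is then $\pi\sqrt3/16\approx0.34$. Asymptotically, the best formula loses about one decimal digit every seven modes.

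\item The rate is discontinuous at $s=1$. Let $\omega=(-a,a)$ and $\ell=1-a$. For $s=1$, reflect a trajectory oddly at an endpoint, and cut it off inside $\omega$ and its mirror image. Lemma \ref{free} remains valid for $s=1$. It shows that the final state is bounded, in terms of the control, on the square over the doubled gap. Evaluating $\varphi_n$ at the top vertex gives $\liminf n^{-1}\log\cK(\varphi_n)\ge\pi\ell/2$. The rate in Theorem \ref{cost} tends to $\pi\ell/4$ as $s\uparrow1$. It is smaller than $\pi\ell/2$ whenever $s>\pi/(4\arctan2)\approx0.71$.
\end{enumerate}
\end{remark}

\section{The control problem on the line}\label{s4}
Put $\kappa_\pm=e^{\mp i(\pi/2-\alpha)}$, so that $\Sigma$ is the intersection of the half-planes $\Re(\kappa_\pm z)>0$. Let $\mathcal V$ be the class of functions
\begin{equation}\label{wave}
v(z)=\sum_\pm\int_0^\infty a_\pm(r)e^{-\kappa_\pm rz}dr,\qquad(1+r)^sa_\pm\in L^2(0,\infty).
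\end{equation}
On a strip $0<\Re z<R$, the squared $H^m$ norm of $\int a(r)e^{-rz}dr$ is at most $C\int(1+r)^{2m-1}|a|^2dr$. This follows from Plancherel's theorem for integers $m\geq0$, and by interpolation in general. Hence $v\in\cO^{s+1/2}(W)$ for every bounded convex open $W\subset\Sigma$.

\begin{lemma}\label{free}
\begin{enumerate}
\item[(a)] For each $\delta>0$, the kernel $p_t$ of $e^{-tL}$ is holomorphic and bounded on $\pm(\delta+\Sigma)$, uniformly in $t>0$.
\item[(b)] $\Phi_0$ is bounded from $L^2(0,1;H^r(\R))$ to $H^{r+s}(\R)$ for every $r$.
\item[(c)] If $g\in L^2((0,1)\times\R)$ vanishes for $x>0$, then $\Phi_0g|_{(0,\infty)}$ extends holomorphically to $\Sigma$. For $W$ as above, $\|\Phi_0g\|_{\cO^{s+1/2}(W)}\le C_W\|g\|_{L^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $p_t(x)=\frac1{2\pi}\sum_\pm\int_0^\infty e^{-t\xi^{2s}\pm i\xi x}d\xi$, with $x>0$, rotate the paths to $\arg\xi=\pm\alpha$. This gives
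\[
p_t(x)=\frac1{2\pi}\sum_\pm e^{\pm i\alpha}\int_0^\infty e^{\mp itr^{2s}}e^{-\kappa_\pm rx}dr,
\]
and (a) follows. Part (b) is the Cauchy--Schwarz inequality in $t$ on the Fourier side.

For (c), Fubini's theorem shows that $\Phi_0g$ is given by the integrals in \eqref{wave} with
\[
a_\pm(r)=\frac{e^{\pm i\alpha}}{2\pi}\int_{-\infty}^0e^{\kappa_\pm ry}\,\check g(\pm r^{2s},y)\,dy,\qquad\check g(\tau,y)=\int_0^1e^{-it\tau}g(t,y)\,dt .
\]
Thus $|a_\pm(r)|^2\le Cr^{-1}\|\check g(\pm r^{2s},\cdot)\|_{L^2}^2$. The range $r<1$ contributes an entire function, locally bounded by $C\|g\|$. For the rest, Plancherel's theorem in $t$ gives $\int r^{2s}|a_\pm|^2dr\le C\|g\|^2$.
\end{proof}

The next lemma is a converse to (c).

\begin{lemma}\label{model}
If $v\in\mathcal V$, then $v(|\cdot|)\in H^s(\R)$. If $\psi\in H^s(\R)$ equals $v$ on $(0,\infty)$, there is $g\in L^2((0,1)\times\R)$, vanishing for $x>0$, such that $\psi-\Phi_0g$ is entire.
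\end{lemma}
\begin{proof}
Let $v_e=v(|\cdot|)$. The Fourier transform of $e^{-\kappa r|x|}$ is $2\kappa r/(\xi^2+\kappa^2r^2)$. So, for $a_\pm\in C_c(0,\infty)$ and $0<\Re w<2$,
\[
\int_0^\infty\xi^{w-1}\widehat{v_e}(\xi)\,d\xi=\sum_\pm\frac{\pi\kappa_\pm^{w-1}}{\sin(\pi w/2)}\int_0^\infty r^{w-1}a_\pm(r)\,dr .
\]
The multipliers are $O(e^{-\alpha|\Im w|})$. Take $\Re w=1/2$ and $\Re w=s+1/2$, and argue by density. For every $v\in\mathcal V$ we get $\widehat{v_e}|_{(0,\infty)}\in\cH^{-1/2,0}\cap\cH^{-s-1/2,0}$. In particular $v_e\in H^s(\R)$. By (M3), $\widehat{v_e}(\xi)=K(|\xi|^{2s})$, where $z^{1/(4s)}K(z)$ lies in the Hardy space $H^2(\C_+)$ of the right half-plane.

The function $\psi-v_e\in H^s(\R)$ vanishes for $x>0$. So $V(p)=\int e^{px}(\psi-v_e)\,dx$ satisfies $p^sV\in H^2(\C_+)$. On $\C_+\times\C_+$ define
\[
B(z,p)=\exp\big(-(\log z-2s\log p)^2-\pi^2s^2\big),\qquad Z(z,p)=\big(K(z)+V(p)\big)B(z,p).
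\]
We have $|B|\le C\min\{|z|/|p|^{2s},\,|p|^{2s}/|z|\}$. Hence, on all vertical lines,
\[
\int|B|^2|dp|\le C|z|^{1/(2s)},\qquad\int|B|^2|dz|\le C|p|^{2s}.
\]
It follows that $Z\in H^2(\C_+\times\C_+)$. By the Paley--Wiener theorem,
\[
Z(z,p)=\int_0^\infty\!\!\int_{-\infty}^0e^{-tz+px}g(t,x)\,dx\,dt\qquad\text{with }g\in L^2 .
\]
Now $B(|\xi|^{2s},-i\xi)=1$ for both signs of $\xi$. Therefore $\int_0^\infty e^{-t|\xi|^{2s}}\widehat g(t,\xi)\,dt=\widehat\psi(\xi)$ for almost every $\xi$.

Restrict $g$ to $t<1$. The Fourier transform of $\psi-\Phi_0g$ lies in $L^2$, and for $|\xi|\ge1$ it is bounded by $e^{-|\xi|^{2s}}\|\widehat g(\cdot,\xi)\|_{L^2(0,\infty)}$. As $2s>1$, the function $\psi-\Phi_0g$ is entire.
\end{proof}

\begin{lemma}\label{local}
Let $\psi\in H^s(\omega)$. For each gap let $\psi_I^\sharp$ be given, in $\cO^{s+1/2}(D_I)$ if $I$ is interior and in $\cO^{s+1/2}(\Delta_I)$ otherwise. Then there is $h\in\mathcal U$ such that $\Phi_0h-\psi\in H^1(\omega)$ and, for every gap, $\Phi_0h|_I-\psi_I^\sharp$ extends holomorphically to a neighbourhood of $\overline{D_I}$.
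\end{lemma}
\begin{proof}
We first separate the singularities of $\psi_I^\sharp$. Its polygon of definition is an intersection of half-planes $P_j$, one for each side. Extend $\psi_I^\sharp$ to a compactly supported function in $H^{s+1/2}(\C)$. The $\bar\partial$ derivative of the extension lies in $H^{s-1/2}$ and vanishes on the polygon. Since $0<s-1/2<1/2$, characteristic functions of half-planes are multipliers of $H^{s-1/2}$. So this derivative is a sum of compactly supported $g_j\in H^{s-1/2}$ with $g_j=0$ on $P_j$.

Thus $\psi_I^\sharp=\sum_j(\pi z)^{-1}*g_j$. The $j$-th term is in $H^{s+1/2}_{\rm loc}(\C)$, is holomorphic in $P_j$ and near infinity, and is $O(1/z)$. It therefore lies in the Hardy space of $P_j$, with boundary values in $H^s$.

For $e\in\partial I\cap\partial\omega$, let $v_e$ be the sum of the two terms whose sides meet at $e$. By the Paley--Wiener theorem, $v_e\in\mathcal V$ after a translation and possibly a reflection. We add to $v_e$ a multiple of the entire function $\int_0^1e^{-\kappa_+rz}dr$, moved in the same way, so that $v_e(e)=\psi(e)$. Then $\psi_I^\sharp-\sum_ev_e$ is holomorphic near $\overline{D_I}$.

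Let $J=(c,d)$ be a component of $\omega$. Choose $c<c'<d$ and a smooth $\chi$ with $\chi=0$ on $(c,c']$ and $\chi=1$ near $d$. Let $\psi_d\in H^s(\R)$ be $0$ for $x\le c$, $\chi\psi$ on $J$, and $v_d$ for $x\geq d$. Lemma \ref{model} gives $g$, vanishing for $x>d$, such that $\Phi_0g-\psi_d$ is entire. Take $\tilde\chi\in C_c^\infty(c,\infty)$ equal to $1$ on $[c',d]$, and put $h_d=\tilde\chi g\in\mathcal U$.

Apply Lemma \ref{free}(c) to $(1-\tilde\chi)g$, and to $h_d$ after reflection. On $(d,\infty)$, the function $\Phi_0h_d-v_d$ extends holomorphically to $c'+\Sigma$. On $(-\infty,c)$, the function $\Phi_0h_d$ extends to $c+\delta-\Sigma$ for some $\delta>0$.

To treat $J$, let $w(t)=\int_t^1e^{-(\tau-t)L}g(\tau)\,d\tau\in L^2(0,1;H^{2s})$. The equation for $\tilde\chi w$ gives
\[
\tilde\chi\,\Phi_0g-\Phi_0h_d=\Phi_0\big([L,\tilde\chi]w\big).
\]
The commutator maps $H^{2s}$ to $H^1$, so $\Phi_0h_d-\chi\psi\in H^1(J)$ by Lemma \ref{free}(b).

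Construct $h_c$ symmetrically from $(1-\chi)\psi$ and $v_c$. The sum of $h_c+h_d$ over all components has the required properties.
\end{proof}

\section{The control problem near the boundary}\label{s5}
In this section $I=(0,\ell)$ is a boundary gap. We first specify the terms that will be treated as errors. For small $\eps>0$, let $D^\eps=\Sigma_{\alpha+\eps}\cap(\ell+\eps-\Sigma)$ and
\[
\cE_\eps=\operatorname{span}\{z^p:p\in\cS\}\oplus z^qH^\infty(D^\eps),\qquad\cT_\eps=\cE_\eps+\cH^{q,q+1/2},
\]
with their natural norms. Both are regarded as spaces of functions on $D_I$.

\begin{lemma}\label{tame}
The space $\cT_\eps$ embeds compactly in $X(I)$.
\end{lemma}
\begin{proof}
The three powers belong to $X(I)$. Let $r\in z^qH^\infty(D^\eps)$. Cauchy's formula on $\partial D^{\eps/2}$ gives $r=r_1+r_2$, where $r_1$ comes from the two sides through $0$. Then $r_1$ is holomorphic in $\Sigma_{\alpha+\eps/2}$ and tends to $0$ at infinity, while $r_2$ is holomorphic near $\overline{\Delta_I}$. Choose a quadratic polynomial $Q$ such that $r_2-Qe^{-z}=z^3\rho$ with $\rho$ holomorphic.

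The function $r_1+Qe^{-z}$ equals $r-z^3\rho$ near $0$, so it is $O(\min\{|z|^q,1\})$ in $\Sigma_{\alpha+\eps/4}$. Hence it equals $z^{3s}\phi(\log z)$, where $\phi$ decays exponentially in a strip wider than $\St$. All bounds are uniform for $r$ in the unit ball. Cauchy's estimates and Montel's theorem show that $\cE_\eps\to X(I)$ is compact.

Now let $z^{3s}\phi(\log z)\in\cH^{q,q+1/2}$. By (M2), $e^{-(q-3s)\zeta}\phi\in\cO^{q+1}(\St)$. Fix $N$ with $e^N>\sup_{D^\eps}|z|$. Let $\chi(\Re\zeta)$ be a smooth cutoff equal to $1$ for $\Re\zeta\le N$ and to $0$ for $\Re\zeta\ge N+1$. Extend $\phi\bar\partial\chi$ from $\St$ to a function $g\in H^{q+1}(\C)$ supported in a fixed compact subset of $\{\Re\zeta\ge N\}$, and set
\[
v=\frac{e^{-\zeta^2}}{\pi\zeta}*g,\qquad\phi_1=\chi\phi-v .
\]
Then $\bar\partial v=g$, and $v$ has Gaussian decay in horizontal strips. So $\phi_1$ is holomorphic in $\St$, and $\cosh((q-3s)\zeta)\phi_1\in\cO^{q+1}(\St)$. As $q>3s$, Rellich's theorem shows that $\phi\mapsto\phi_1\in\cO^{3s+1}(\St)$ is compact. On $D_I$, the remaining part $z^{3s}(\phi-\phi_1)(\log z)$ equals $z^{3s}v(\log z)$, which is bounded in $\cE_\eps$.
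\end{proof}

For $k\in L^2(0,\infty)$ define
\[
\Psi k=\Pi\big[(1+\mu)^{-1-2s}\mathcal Lk(\mu^{2s})\big].
\]
Modulo errors, this operator produces exactly the third term of \eqref{form}.

\begin{lemma}\label{Pi}
\begin{enumerate}
\item[(a)] $\Pi$ is bounded from $\cH^{-1,0}\cap\cH^{-1-q,0}$ to $\cT_\eps$.
\item[(b)] $\Psi$ is bounded from $L^2(0,\infty)$ to $X(I)$.
\item[(c)] If $\phi'\in\cO^{3s}(\St)$, there is $k\in L^2(0,1)$ with $z^{3s}\phi(\log z)-\Psi k\in\cT_\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a\in\{3s,q\}$ and $b\in\cH^{-1,0}\cap\cH^{-1-a,0}$. Put $\tilde b(w)=\int_0^\infty\mu^wb(\mu)d\mu$. By (M1), the functions $e^{\pm i\alpha w}\tilde b$ belong to the Hardy space of the strip $0<\Re w<a$. Mellin inversion and Fubini's theorem give
\begin{equation}\label{mb}
\Pi b(x)=\frac1{2\pi i}\int_{\Re w=s/2}x^wM(w)\tilde b(w)\,dw .
\end{equation}
If $a=q$, move the line to $\Re w=q$. The residues are multiples of $x^p$ with $p\in\cS$, and the new integral is in $\cH^{q,q+1/2}$ by \eqref{Msize}. This proves (a).

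If $a=3s$, apply $x\partial_x-3s$ to \eqref{mb} and then move the line to $\Re w=3s$. We obtain
\begin{equation}\label{euler}
(x\partial_x-3s)\Pi b=cx^s+c'x^{s+1}+\Pi'b,\qquad\Pi'b=\frac1{2\pi i}\int_{\Re w=3s}x^w(w-3s)M(w)\tilde b(w)\,dw .
\end{equation}
On this line $(w-3s)M(w)$ has neither zeros nor poles, so its modulus is $\simeq(1+|\Im w|)^{1/2-3s}$. Hence
\[
\Pi':\cH^{-1-3s,0}\to\cH^{3s,3s-1/2}\quad\text{is an isomorphism.}
\]
Note that $(z\partial_z-3s)(z^{3s}\phi(\log z))=z^{3s}\phi'(\log z)$, and that $c$, $c'$ and $\Pi b(1)$ are bounded functionals of $b$. By (M2), $\Pi b$ has the form \eqref{form} with $\rho=0$, and its norm is at most $C\|b\|$. By (M1) and (M3), this applies to $b=(1+\mu)^{-1-2s}\mathcal Lk(\mu^{2s})$, which proves (b).

For (c), choose $b_1\in\cH^{-1-3s,0}$ with $\Pi'b_1=z^{3s}\phi'(\log z)$. By (M3), $b_1=\mu^{-1-2s}\mathcal Lk_1(\mu^{2s})$ with $k_1\in L^2(0,\infty)$. Let $b_2=(1+\mu)^{-1-2s}\mathcal Lk_1(\mu^{2s})$. Since $|b_1-b_2|\le C|b_1|/(1+|\mu|)$ in $\Sigma$, we have $b_1-b_2\in\cH^{-1-3s,0}\cap\cH^{-1-q,0}$. Moving the line to $\Re w=q$ gives
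\[
\Pi'(b_1-b_2)=(z\partial_z-3s)\psi_1\qquad\text{with }\psi_1\in\cH^{q,q+1/2}.
\]
By \eqref{euler}, $z^{3s}\phi(\log z)-\Psi k_1-\psi_1$ is a combination of the powers $z^p$, $p\in\cS$.

Finally, let $k=k_11_{(0,1)}$. For $\mu>0$ we have $|\mathcal L(k_1-k)(\mu^{2s})|\le C\mu^{-s}e^{-\mu^{2s}}$. Since $2s>1$, estimate \eqref{Fexp} gives $\Psi(k_1-k)\in\cE_\eps$.
\end{proof}

For $v$ holomorphic near $0$, let $\cP v$ be $v$ minus its Taylor polynomial of degree two at $0$. Put $c_*=2c_G/\pi>0$.

\begin{lemma}\label{kernel}
Let $\eps$ be small. For $t>0$ and $y\ge\ell$, we have on $I$
\begin{equation}\label{ker}
p_t^+(\cdot,y)=\cP\,p_t(\cdot-y)-c_*\,y^{-1-2s}\,\Pi\big[(1+\mu)^{-1-2s}e^{-t\mu^{2s}}\big]+r_{t,y},
\end{equation}
where $r_{t,y}$ is bounded in $\cT_\eps$ uniformly in $t$ and $y$. Consequently, for $g\in L^2(0,1;L^1(\ell,\infty))$,
\begin{equation}\label{struct}
\Phi_+g=\cP\Phi_0g-c_*\Psi(\Lambda g)+r_g\quad\text{on }I,\qquad\|r_g\|_{\cT_\eps}\le C\|g\|_{L^1},
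\end{equation}
where $(\Lambda g)(t)=\int_\ell^\infty g(t,y)y^{-1-2s}dy$.
\end{lemma}
\begin{proof}
By Theorem \ref{half}, $p_t^+(\cdot,y)=j+\Pi b$, where
\[
j(z)=\frac2\pi\int_0^\infty e^{-t\mu^{2s}}F(\mu z)\sin(\mu y+\vartheta)\,d\mu,\qquad b(\mu)=-\frac2\pi e^{-t\mu^{2s}}G(\mu y).
\]
In $\Sigma$ we have $|e^{-t\mu^{2s}}|\le1$. So \eqref{Gexp} and the boundedness of $G$ give, uniformly in $t$ and $y$,
\[
b(\mu)=-c_*y^{-1-2s}(1+\mu)^{-1-2s}e^{-t\mu^{2s}}+O\big((1+|\mu|)^{-2-2s}\big).
\]
Because $q<2s+1$, the error is bounded in $\cH^{-1,0}\cap\cH^{-1-q,0}$, and Lemma \ref{Pi}(a) applies to it.

It remains to bound $j-\cP p_t(\cdot-y)$ in $\cE_\eps$. This function is holomorphic in $\Re z>0$. Take $\eps$ so small that $\alpha+2\eps<\pi/2$ and $D^\eps+\ell\subset\ell/2+\Sigma$.

First let $z\in\Sigma_{\alpha+\eps}$ with $|z|\le\frac\ell2\sin\eps$. Split the sine in $j$ into two exponentials, and rotate the paths to $\arg\mu=\pm\eps$. On these rays $|e^{\pm i\mu y}|\le e^{-|\mu|\ell\sin\eps}$. By \eqref{Fexp}, $j(z)=\sum_{p\in\cS}c_pz^p+O(|z|^q)$, with uniform bounds on the coefficients and the remainder. Also $\cP p_t(\cdot-y)=O(|z|^3)$ uniformly, by Lemma \ref{free}(a).

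In the rest of $D^\eps$ a uniform bound suffices. The Taylor polynomial of $p_t(\cdot-y)$ is uniformly bounded, and
\[
j(z)-p_t(z-y)=-\frac1\pi\int_0^\infty e^{-t\mu^{2s}}\cos(\mu(z+y)+2\vartheta)\,d\mu-\frac2\pi\int_0^\infty e^{-t\mu^{2s}}G(\mu z)\sin(\mu y+\vartheta)\,d\mu .
\]
The first integral is bounded as in Lemma \ref{free}(a), because $z+y\in\ell/2+\Sigma$. The second is bounded after rotation to $\arg\mu=\pm\eps$, because $G$ is bounded. This proves \eqref{ker}. Integrating these pointwise identities and bounds against $g$ proves \eqref{struct}.
\end{proof}

\section{Proofs of the main results}\label{s6}
\subsection{The recoverable weights}
\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{dual} and the open mapping theorem, it suffices to show that $\Phi$ is a bounded map of $\mathcal U$ onto $X_0$.

\medskip\noindent\emph{Step 1: $\Phi$ maps $\mathcal U$ boundedly into $X_0$.} Define
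\[
\widetilde\Phi h=\begin{cases}\Phi_0h&\text{on $\omega$ and on the interior gaps},\\ \cP\Phi_0h-c_*\Psi(\Lambda_\pm h)&\text{on the boundary gap at }\pm1,\end{cases}
\]
where $(\Lambda_\pm h)(t)=\int_\omega h(t,x)(1\mp x)^{-1-2s}dx$. By Lemmas \ref{free} and \ref{Pi}(b), $\widetilde\Phi:\mathcal U\to\mathbf X$ is bounded.

We claim that $\Phi-\widetilde\Phi:\mathcal U\to\mathbf X$ is compact. By \eqref{duh}, on $\omega$ and the interior gaps the difference is $\Phi_0\cN U$. By Lemma \ref{free}(a), this function is holomorphic and bounded by $C\|h\|$ on a fixed neighbourhood of $\overline\omega$ and of the closed interior rhombi. On a boundary gap the difference is $r_h+\Phi_+\cN U$. The first term is compact by Lemma \ref{tame}. The second is compact by \eqref{cpt}, since \eqref{struct} shows that $\Phi_+$ is bounded from $L^2(0,1;L^1(2,\infty))$ to $X(I)$. This proves the claim. As $\Phi h$ is continuous, $\Phi:\mathcal U\to X$ is bounded.

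If $h$ vanishes near $t=0$, then $\Phi h\in D(A^2)$, so $A\Phi h$ tends to $0$ at $\pm1$. Lemma \ref{trace} gives $\Lambda_\pm\Phi h=0$. Such controls are dense in $\mathcal U$, and therefore $\cR\subset X_0$.

\medskip\noindent\emph{Step 2: surjectivity up to compact sets.} Let $\mathcal Z_0\subset\mathbf X$ consist of the elements that are in $H^1$ on $\omega$, holomorphic near $\overline{D_I}$ on each interior gap, and in $\bigcup_\eps\cT_\eps$ on each boundary gap. Put $\mathcal Z=\mathcal Z_0+(\Phi-\widetilde\Phi)(\mathcal U)$. By Lemma \ref{tame} and Step 1, $\mathcal Z$ is a countable union of compact sets. We show that $X\subset\cR+\mathcal Z$.

Let $\psi\in X$, and choose representations \eqref{form} with data $\phi_\pm,\rho_\pm$ on the boundary gaps. Apply Lemma \ref{local} with $\psi_I^\sharp=\psi|_I$ on the interior gaps and $\psi_I^\sharp=z^3\rho_\pm$ on the boundary gaps. Call the resulting control $h_1$. By Lemma \ref{Pi}(c), there are $k_\pm\in L^2(0,1)$ with $z^{3s}\phi_\pm(\log z)+c_*\Psi k_\pm\in\cT_\eps$. Set
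\[
h=h_1+\sum_\pm(k_\pm-\Lambda_\pm h_1)(t)\,\chi_\pm(x).
\]
Then $\Lambda_\pm h=k_\pm$. The added term is smooth in $x$ and compactly supported in $\omega$. By Lemma \ref{free}, $h$ still satisfies the conclusions of Lemma \ref{local}.

On a boundary gap, $z^3\rho_\pm-\cP\Phi_0h=\cP(z^3\rho_\pm-\Phi_0h)$ is holomorphic near $\overline{D_I}$ and is $O(z^3)$. So it lies in some $\cE_\eps$. Hence $\psi-\widetilde\Phi h\in\mathcal Z_0$, and $\psi-\Phi h\in\mathcal Z$.

\medskip\noindent\emph{Step 3: a dense subset of $X_0$.} We first show that $(1-z^2)^s\C[z]$ is dense in each $X(I)$. For an interior gap, dilate about the centre of $D_I$ and apply Runge's theorem.

For a boundary gap, the same argument lets us take $\rho$ to be a polynomial. By (M2), we may take $\phi=c+\int e^{i\eta\zeta}k(\eta)d\eta$ with $k\in C_c^\infty(\R\setminus\{0\})$. We may then replace $\phi$ by $e^{-\delta\zeta^2}\phi$ with $\delta\downarrow0$; for the constant term, note that $\|(e^{-\delta\zeta^2})'\|_{\cO^{3s}(\St)}=O(\delta^{1/4})$. The resulting functions have the form
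\[
z^s(2-z)^s\big(c+c'z+z^2r(z)\big),
\]
with $r$ holomorphic in the convex set $D^\eps$ and continuous on its closure. Approximate $r$ uniformly by polynomials. As $s+2>q$, this gives convergence in $\cE_\eps$, and hence in $X(I)$.

Next, let $\varrho\in C_c^\infty(1,\infty)$; for the boundary gap at $+1$, take $\varrho\in C_c^\infty(-\infty,-1)$ instead. Put
\begin{equation}\label{steady}
\psi_I=\varrho-A^{-1}\big((L\varrho)|_\Omega\big).
\end{equation}
By Lemma \ref{ext}, $g_I=L\psi_I$ belongs to $L^1(\R)$ and vanishes in $\Omega$. The Poisson formula \cite{BGR} gives
\[
\psi_I(x)=\frac{\sin\pi s}\pi(1-x^2)^s\int\frac{\varrho(y)\,dy}{(y^2-1)^s|y-x|},\qquad x\in\Omega .
\]
With $\varrho$ supported far away, these integrals approximate every polynomial uniformly on any given disc. Indeed, a measure on the disc that annihilates all of them has a Cauchy transform that vanishes near infinity, so its moments vanish. Thus the functions \eqref{steady} are dense in $X(I)$.

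Let $\mathcal D$ be the set of $\psi\in X$ that agree with a function \eqref{steady} near $\overline I$, for each gap $I$. Then $\mathcal D$ is dense in $X$. To see this, approximate on the gaps first, and correct the endpoint values on each component $J$ of $\omega$ by a small affine function. Then use that $C_c^\infty(J)$ is dense among the functions of $H^s(J)$ that vanish at both endpoints. Subtracting $\sum_\pm(\Lambda_\pm\psi)\chi_\pm$ shows that $\mathcal D\cap X_0$ is dense in $X_0$.

\medskip\noindent\emph{Step 4: $\cR$ is dense in $X_0$.} Let $\psi\in\mathcal D\cap X_0$. We show that $e^{-tA}\psi$ is bounded in $X$ for $0<t\le1$. It is bounded in $H_0^s(\Omega)$, so only the gaps need attention. We use \eqref{duh2}, where the terms containing $g_t$ are bounded as in Step 1.

On an interior gap,
\[
e^{-tL}\psi=\psi_I-\Phi_0(1_{(0,t)}g_I)+e^{-tL}(\psi-\psi_I).
\]
Both $g_I$ and $\psi-\psi_I$ are integrable and vanish near $\overline I$. Lemma \ref{free}(a) gives a uniform bound in $X(I)$.

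On a boundary gap, $\psi_I\in H_0^s(0,\infty)$ by the choice of $\varrho$, and
\[
e^{-tA_+}\psi=\psi_I-\Phi_+(1_{(0,t)}g_I)+e^{-tA_+}(\psi-\psi_I).
\]
The second term is bounded by \eqref{struct}. The function $\psi-\psi_I$ has compact support in $(\ell,\infty)$. Since $L\psi_I=0$ on $I$ and $\psi\in X_0$, Lemma \ref{trace} gives
\[
-C_s\int_\ell^\infty(\psi-\psi_I)(y)\,y^{-1-2s}dy=\lim_{x\downarrow0}L(\psi-\psi_I)(x)=0 .
\]
So the middle term of \eqref{ker} does not contribute to $e^{-tA_+}(\psi-\psi_I)$, and the other two are uniformly bounded in $X(I)$.

Since $e^{-tA}\psi\to\psi$ in $L^2$ as $t\downarrow0$, the convergence is also weak in $X$. By Lemma \ref{dual}, $e^{-tA}\psi\in\cR$. Hence $\psi$ lies in the closure of the subspace $\cR$, and Step 3 gives the density.

\medskip\noindent\emph{Step 5: conclusion.} Let $B$ and $B_0$ be the closed unit balls of $\mathcal U$ and $X_0$. Write $\mathcal Z\cap X_0$ as an increasing union of compact sets $Z_n$. The sets $\Phi(nB)+Z_n$ are closed, and they cover $X_0$ by Steps 1 and 2. By Baire's theorem, one of them contains a ball $\psi_0+rB_0$. By Step 4 and compactness, $Z_n-\psi_0\subset\Phi(mB)+\frac r2B_0$ for some $m$. Therefore
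\[
rB_0\subset\Phi((n+m)B)+\tfrac r2B_0 .
\]
Iteration gives $rB_0\subset\Phi(2(n+m)B)$. Thus $\cR=X_0$.
\end{proof}

\subsection{The cost of the Fourier coefficients}
\begin{proof}[Proof of Theorem \ref{cost}]
By Lemma \ref{dual}, $\varphi_n$ is recoverable, so $\cK(\varphi_n)\simeq\|\varphi_n\|_X$. Write $\lambda=\lambda_n=\mu^{2s}$ with $n$ large. Let $H=\frac{\ell_*}2\tan\alpha$ be the largest value of $|\Im z|$ on the closed rhombi. By \eqref{weyl}, we must show that $\log\|\varphi_n\|_X=\mu H+o(\mu)$.

By Lemma \ref{ext}, $(L-\lambda)\varphi_n=g$ on $\R$, where $g=\cN\varphi_n$ and $\|g\|_{L^1}\le C\lambda$. Hence $\varphi_n=\lim_{\delta\downarrow0}(L-\lambda-i\delta)^{-1}g$. Rotating the Fourier integral to the imaginary axis shows that the resolvent kernels converge boundedly to
\[
\mu^{1-2s}\Big(\frac i{2s}e^{i\mu|x|}+G_0(\mu|x|)\Big),\qquad G_0(z)=\frac{\sin\pi s}\pi\int_0^\infty\frac{r^{2s}e^{-rz}\,dr}{1+r^{4s}-2r^{2s}\cos\pi s}.
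\]
The function $G_0$ is bounded in $\Re z>0$, and $G_0(x)=O(x^{-1-2s})$. So in the strip $|\Re z|<1$,
\begin{equation}\label{eig}
\varphi_n(z)=a_ne^{i\mu z}+b_ne^{-i\mu z}+r_n(z),\qquad|a_n|+|b_n|+\sup|r_n|\le C\mu,
\end{equation}
and $r_n=O(\mu^{-2s})$ on $(-1/2,1/2)$. By \eqref{weyl}, $|a_n|+|b_n|\ge c>0$. Evaluating at the two nonreal vertices of the largest rhombus gives $\|\varphi_n\|_X\ge ce^{\mu H}-C\mu$. This is the lower bound.

For the upper bound, the norm in $H^s(\omega)$ is $O(\mu^s)$. On an interior gap, \eqref{eig} and Cauchy's estimates give the bound $C_\eps\mu e^{\mu(H+\eps)}$. On a boundary gap, we claim that for some fixed $N$ and all small $\eps$,
\begin{equation}\label{near}
\varphi_n(z)=\sum_{p\in\cS}c_pz^p+O(\mu^N|z|^q),\qquad c_p=O(\mu^N),\qquad z\in\Sigma_{\alpha+\eps},\ |z|\le1/\mu .
\end{equation}
Together with \eqref{eig} for $|z|\ge1/\mu$, this bounds $\|\varphi_n\|_{\cE_\eps}$ by a power of $\mu$ times $C_\eps\exp(\mu\sup_{D^\eps}|\Im z|)$. Lemma \ref{tame} and $\eps\downarrow0$ then finish the proof.

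To prove \eqref{near}, note that $(A_+-\lambda)\varphi_n=g1_{(2,\infty)}$. Theorem \ref{half} yields
\[
\frac\pi2\varphi_n(x)=\int_0^{2\mu}\Pi\varphi_n(\nu)F(\nu x)\,d\nu+\int_2^\infty g(y)\int_{2\mu}^\infty\frac{F(\nu x)F(\nu y)}{\nu^{2s}-\lambda}\,d\nu\,dy .
\]
In the first term $|\Pi\varphi_n|\le C$, so \eqref{Fexp} gives an expansion of the form \eqref{near}. In the inner integral of the second term, write $F(\nu y)$ as a combination of $e^{\pm i\nu y}$ and $G(\nu y)$.

For $e^{\pm i\nu y}$, move the path to $2\mu+e^{\pm i\eps}\R_+$, which is allowed for $0<x<1$. The new integral is holomorphic in the region of \eqref{near}. On the path $|e^{\pm i\nu y}|\le e^{-2|\Im\nu|}$, so \eqref{Fexp} again gives the expansion.

For $G(\nu y)$, the holomorphic continuation to $z$ is obtained by integrating over $2\mu+z^{-1}\R_+$. On this path,
\[
\nu z\in\Sigma_{\alpha+\eps},\qquad|\Im(\nu z)|\le2,\qquad\Big|\frac{G(\nu y)}{\nu^{2s}-\lambda}\Big|\le C|\nu|^{-1-4s}.
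\]
Since $q<4s$, we may insert \eqref{Fexp} and integrate term by term. By Cauchy's theorem, the resulting coefficients of $z^p$ do not depend on the direction of the path.

All bounds are uniform in $y\ge2$, and $\|g\|_{L^1}\le C\mu^{2s}$. This proves \eqref{near}.
\end{proof}

\subsection{The singular values}
Let $D\supset E$ be a bounded convex domain. Denote by $R(D)$ the ratio of the radii of an annulus conformally equivalent to $D\setminus E$. Let $d_k(D,p)$ be the $k$-th Kolmogorov width of the unit ball of $H^\infty(D)$ in $L^2(E)$ if $p=2$, and in $C(E)$ if $p=\infty$. We use two classical results.
\begin{itemize}
\item The width $d_k(D,p)$ is the infimum of $\|B\|_{L^p(E)}$ over the Blaschke products $B$ of $D$ of degree at most $k$ \cite{FM}.
\item One has $d_k(D,\infty)^{1/k}\to1/R(D)$. This is Erokhin's theorem; see \cite{Wid,FM}.
\end{itemize}
If $|B|\le1$ in $D$, Cauchy's estimates and the Gagliardo--Nirenberg inequality give $\|B\|_{L^\infty(E)}\le C_\delta\|B\|_{L^2(E)}^{1-\delta}$ for every $\delta\in(0,1)$. Hence $d_k(D,2)^{1/k}\to1/R(D)$ as well.

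\begin{proof}[Proof of Theorem \ref{sing}]
By \eqref{two} and the min--max principle, $\mathsf s_k$ is comparable to the $k$-th singular value of the restriction map $X_0\to L^2(E)$. This map factors through $H^\infty(D_I)$, so $\limsup\mathsf s_k^{1/k}\le1/R$.

Conversely, let $I=(a,b)$, and let $D'$ be a concentric dilate of $D_I$ containing $\overline{D_I}$. For $v\in H^\infty(D')$, let $\psi$ equal $(x-a)^3(b-x)^3v$ on $I$ and $0$ elsewhere. The map
\[
v\mapsto\psi-\sum_\pm(\Lambda_\pm\psi)\chi_\pm
\]
is bounded from $H^\infty(D')$ to $X_0$; for a boundary gap this uses Lemma \ref{tame}. On $E$ it multiplies $v$ by a continuous function without zeros. Hence $\liminf\mathsf s_k^{1/k}\ge1/R(D')$. Finally, $R(D')\to R$ as $D'$ shrinks to $D_I$.
\end{proof}

\section{Conclusion}\label{s7}
Under (H), the weights that admit an exact bounded reconstruction formula are those of $X_0$, and the norm of $X$ measures the optimal noise amplification. The exponential loss of accuracy for high Fourier modes is therefore a property of the data, and Theorem \ref{cost} gives its rate. The middle term of \eqref{ker} is responsible for both nonlocal effects at the boundary. It prevents the doubling of the boundary gaps, and it forces the conditions $\Lambda_\pm\psi=0$.

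The constants in \eqref{two} come from a compactness argument and are not explicit. It would be useful to know their behaviour as $T\downarrow0$, and as $s\uparrow1$, where $c_*$ tends to zero. The results do not cover $s\le1/2$, temporal factors with $\sigma(0)=0$, or higher dimensions.

\end{document}
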